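# DIAGONAL STATIONARY POINTS AND THE SURFACE TENSION OF THE ISING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe functional of the Ising ferromagnet has stationary points which are constant on diagonals of the lattice and change sign. We ask what their value says about the Ising model itself. We prove that the Bethe cost of a wall is an upper bound for the true surface tension, in every dimension, in every direction and at every temperature. The bound comes from an inequality on arbitrary finite graphs: the error of the Bethe approximation cannot grow when the external fields are aligned and strengthened. We also prove that the bound becomes exact as the dimension grows, uniformly in the direction. This determines the high-dimensional limit of the surface tension and of the Wulff shape.

*Key words and phrases.* Bethe approximation, Ising model, surface tension, graph covers, correlation inequalities.

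## 1. Introduction.

The Bethe approximation replaces the logarithm of a partition function by the maximum of an explicit functional, whose stationary points are the fixed points of belief propagation [21]. Let us recall it for an Ising ferromagnet on a finite graph $G=(V,E)$, with couplings $J_{ij}>0$ and external field $f\in\mathbb R^V$. The partition function is
$$Z_G(f)=\sum_{s\in\{\pm1\}^V}\exp\Big(\sum_{\{i,j\}\in E}J_{ij}s_is_j+\sum_{i\in V}f_is_i\Big).$$
Let $S(x)$ be the entropy of a spin with mean $x$, and put
$$\psi_J(x,y)=\max_b\Big\{J\sum_{s,s'}ss'\,b(s,s')-I(b)\Big\}.$$
Here $b$ runs over the distributions of two spins with means $x$ and $y$, and $I(b)$ is their mutual information. Once its pairwise components are optimized, the Bethe functional becomes a function of the means $m\in[-1,1]^V$:
$$H_G(m,f)=\sum_{i\in V}\big(f_im_i+S(m_i)\big)+\sum_{\{i,j\}\in E}\psi_{J_{ij}}(m_i,m_j),\qquad Z^B_G(f)=\exp\max_mH_G(m,f).$$

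The global maximum has a rigorous meaning. Using Vontobel's description of $Z^B$ by graph covers [19], Ruozzi [17] proved that for every ferromagnet and every field
$$Z_G(f)\ge Z_G^B(f).\tag{1}$$

Less is known about the meaning of the other stationary points. Siudem and Świątek [18] considered the $n\times n$ torus $T_n$ with coupling $J$ and no field. For $\tanh J>1/3$ they constructed, on large tori, *diagonal stationary points*. The means of such a point are constant along diagonals, positive on one half of the torus and negative on the other.

### 1.1. The question.

In [18] the diagonal points appear as a defect of the approximation and a danger to algorithms. Their shape, however, is that of two walls separating opposite phases. The Ising model has such walls too, and their free energy per unit area is the surface tension. *Does the value of the Bethe functional at a diagonal point tell us anything rigorous about the true surface tension?*

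Walls have long been computed in this approximation [10], but we know of no proved general comparison with the true model. Inequality (1) does not provide one. The surface tension is a difference of two free energies and is of the order of the area. Inequality (1) bounds both terms from the same side, with errors of the order of the volume.

### 1.2. Walls and surface tension.

Consider $\mathbb Z^d$, $d\ge2$, with coupling $J>0$ and no field. For $\nu\ne0$ and a finite set $Q\subset\mathbb Z^d$, let $Z_Q^+$ and $Z_Q^\nu$ be the partition functions with the spins outside $Q$ frozen to $+1$ and to $\operatorname{sgn}(\nu\cdot i)$, respectively. We take $\operatorname{sgn}0=1$ and write
$$\Theta(Q)=\ln\big(Z_Q^+/Z_Q^\nu\big).$$
For a unit vector $\nu$, the surface tension $\tau(\nu)$ is the limit, over large boxes, of $\Theta(Q)$ divided by the area of the section orthogonal to $\nu$. It is extended to $\mathbb R^d$ by homogeneity. Section 3.1 gives the precise formula that we use.

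On the Bethe side, define the cost of an edge by
$$\omega(x,y)=c-\psi_J(x,y)-\frac{S(x)+S(y)}{2d},$$
with $c$ chosen so that $\min\omega=0$. The minimum is attained at $\pm(\tilde m,\tilde m)$, where $\tilde m\ge0$ is the Bethe spontaneous magnetization (Lemma 3.1). The *Bethe surface tension* is the least cost of a wall with means $m_i=\phi(\nu\cdot i)$:
$$\tau_B(\nu)=\inf_\phi\sum_{k=1}^d\int_{\mathbb R}\omega\big(\phi(t),\phi(t+\nu_k)\big)\,dt.\tag{2}$$
The infimum is over measurable $\phi:\mathbb R\to[-1,1]$ equal to $\tilde m\operatorname{sgn}t$ for large $|t|$.

**Theorem 1.1.** *For every $d\ge2$, $J>0$ and $\nu\in\mathbb R^d$ we have $\tau(\nu)\le\tau_B(\nu)$.*

For diagonal points this has the following meaning.

**Corollary 1.** *Suppose that $(2d-1)\tanh J>1$.*

*(a) There is a stationary point on $\mathbb Z^d$ whose means $t_\ell$ depend only on $\ell=i_1+\dots+i_d$, are non-decreasing with limits $\pm\tilde m$, and satisfy*
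$$d\sum_\ell\omega(t_\ell,t_{\ell+1})=\tau_B(1,\dots,1)\ge\tau(1,\dots,1).$$

*(b) If $d=2$ and $m^{(n)}$ are the diagonal points of period $n$ constructed in [18, Section 4.1], then*
$$\liminf_{n\to\infty}\frac{\ln Z^B_{T_n}(0)-H_{T_n}(m^{(n)},0)}{2n}\ge\tau(1,1)=\max(0,\,2\ln\sinh2J).$$

The last equality is the known planar solution, see [15, Section 2]. Theorem 1.1 is deduced from the following refinement of (1).

**Theorem 1.2.** *On any finite ferromagnet, if $|f_i|\le f_i'$ for all $i$, then*
$$\frac{Z_G(f)}{Z_G^B(f)}\ge\frac{Z_G(f')}{Z_G^B(f')}.$$

Apart from (1), the closest result we know is due to Watanabe [20, Section 6.4]. For non-negative fields, that work compares magnetizations on a graph and on its covers, and integrates the comparison to partition functions. A wall requires fields of both signs, and this is the new case in Theorem 1.2.

### 1.3. High dimensions.

Let $d\to\infty$ with $2dJ\to\beta>1$, and let $m_\beta$ be the positive root of $x=\tanh\beta x$. Bricmont, Kesten, Lebowitz and Schonmann [4] proved that the true spontaneous magnetization $m_d^*$ satisfies
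$$m_d^*(\beta/2d)\to m_\beta.\tag{3}$$
Together with the inequalities of [5] and the method of [13], this determines $\tau$ asymptotically along the coordinate axes. We determine it in all directions.

Put $W(x)=\mathrm{const}-\beta x^2/2-S(x)$, normalized by $W(\pm m_\beta)=0$. For a probability measure $\rho$ on $[0,\infty)$ with finite mean, define
$$\kappa_\beta(\rho)=\inf_\phi\Big\{\int W(\phi(t))\,dt+\frac\beta4\iint\big(\phi(t+z)-\phi(t)\big)^2dt\,\rho(dz)\Big\}.\tag{4}$$
Here $\phi$ is non-decreasing and equals $m_\beta\operatorname{sgn}t$ for large $|t|$. Finally, let $\rho_\nu=\frac1d\sum_k\delta_{|\nu_k|}$.

**Theorem 1.3.** *Let $d\to\infty$ and $2dJ\to\beta\in(1,\infty]$. Then $\tau_B(\nu)/\tau(\nu)\to1$, uniformly over $\nu\in\mathbb R^d\setminus\{0\}$. If $\beta<\infty$, then also $\tau(\nu)/\kappa_\beta(\rho_\nu)\to1$, uniformly in $\nu$.*

Functionals of the type (4) are known to give the surface tension for Kac potentials [3]. Our interaction is between nearest neighbors, and the role of the Kac potential is played by the distribution of the coordinates of $\nu$.

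### 1.4. Consequences and open problems.

The classical upper bound valid at all temperatures is $\tau(\mathbf e_1)\le2J(m_d^*)^2$, due to Bricmont, Lebowitz and Pfister [5]. By convexity it gives $\tau(\nu)\le2J(m_d^*)^2\|\nu\|_1$. For $\nu=(1,\dots,1)$ this bound tends to $\beta m_\beta^2$, whereas $\tau$ and $\tau_B$ tend to $\kappa_\beta(\delta_1)$. The latter is strictly smaller, by an unbounded factor as $\beta\downarrow1$ (Remark 1). In fixed dimension the bound of [5] remains the better one near the true critical point, where $\tau_B$ need not vanish.

For the Wulff shape $\mathcal W=\{x:x\cdot\nu\le\tau(\nu)\text{ for all }\nu\}$ and its Bethe counterpart, Theorems 1.1 and 1.3 give
$$\mathcal W\subset\mathcal W_B\subset(1+o(1))\mathcal W.$$
If $\beta<\infty$ and $\nu$ is a uniformly random unit vector, then $\sqrt d\,\tau(\nu)$ converges in probability to $\kappa_\beta$ of the standard half-Gaussian law.

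Theorem 1.2 also improves (1) by a factor that can be computed. Indeed, $Z_G(|f|)$ can be approximated in randomized polynomial time [9], and $Z_G^B(|f|)$ by belief propagation [11].

We do not obtain a rate in Theorem 1.3, and the window $2dJ\to1$ is left open.

### 1.5. Organization.

Section 2 treats arbitrary graphs. Its central statement is Proposition 1, which shows that a wall costs at least as much per sheet on a double cover as on the base graph. Section 3 specializes to $\mathbb Z^d$ and proves Theorem 1.1. Section 4 uses Proposition 1 in the opposite direction, with $\mathbb Z^d$ as the cover, to prove Theorem 1.3. Two estimates are deferred to the appendices.

## 2. Ferromagnets on arbitrary graphs.

### 2.1. The edge function.

Write $g_J(a)=\operatorname{artanh}(\tanh J\tanh a)$. This function is odd, increasing, bounded by $J$, and strictly concave on $[0,\infty)$. The function $\psi_J$ is continuous and symmetric, with $\psi_J(-x,-y)=\psi_J(x,y)$ and $\psi_J(x,\pm1)=\pm Jx$.

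**Lemma 2.1.** *In the open square, $|\partial_x\psi_J|\le J$ and $\partial_x\partial_y\psi_J>0$. Moreover,*
$$0\le\psi_J(x,y)-Jxy\le J^2/2.\tag{5}$$
*Every maximizer of $H_G(\cdot,f)$ has the form $m_i=\tanh(f_i+\sum_{j\sim i}u_{j\to i})$, where*
$$u_{i\to j}=g_{J_{ij}}\Big(f_i+\sum_{l\sim i,\ l\ne j}u_{l\to i}\Big).\tag{6}$$

*Proof.* The optimal $b$ is proportional to $\exp(Jss'+as+a's')$, where
$$\operatorname{artanh}x=a+g_J(a'),\qquad\operatorname{artanh}y=a'+g_J(a).$$
The function $-\psi_J(x,y)-S(x)-S(y)$ is the Legendre transform of the logarithm of the normalizing factor. Its gradient is therefore $(a,a')$, which gives $\partial_x\psi_J=g_J(a')$. Its Hessian is the inverse covariance matrix, whose off-diagonal entry is negative.

If the two spins have covariance $v$, Pinsker's inequality gives $I(b)\ge v^2/2$, and (5) follows.

Since $\psi_J$ is Lipschitz and $S'$ is infinite at $\pm1$, maximizers are interior. With $u_{j\to i}=\partial_x\psi_{J_{ij}}(m_i,m_j)$, stationarity gives the formula for $m_i$. The relations above then give (6). $\square$

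### 2.2. Correlation inequalities.

For $X\subset V$ put $s_X=\prod_{i\in X}s_i$. Let $\langle\cdot\rangle_K$ be the expectation with weights $\exp\sum_XK_Xs_X$, and denote the random spins by $\sigma_i$. If $|K_X|\le K'_X$ for all $X$, the inequalities of Ginibre [8] and Lebowitz [12] state that
$$|\langle\sigma_X\rangle_K|\le\langle\sigma_X\rangle_{K'},\tag{7}$$
$$\langle\sigma_i\sigma_j\rangle_{K'}-\langle\sigma_i\sigma_j\rangle_K\ge\big|\langle\sigma_i\rangle_{K'}\langle\sigma_j\rangle_K-\langle\sigma_j\rangle_{K'}\langle\sigma_i\rangle_K\big|.\tag{8}$$

We also use the four functions theorem [1]. If non-negative functions on the subsets of $V$ satisfy $\alpha_1(D)\alpha_2(D')\le\alpha_3(D\cap D')\alpha_4(D\cup D')$ for all $D,D'$, then $\sum\alpha_1\sum\alpha_2\le\sum\alpha_3\sum\alpha_4$.

For $A\subset V$ define
$$z_K(A)=2^{-|V|}\sum_s\exp\sum_{X\subset A}K_Xs_X.$$

**Lemma 2.2.** *If $|K_X|\le K_X'$ for all $X$, then $z_K(A)\,z_{K'}(B)\le z_K(A\cap B)\,z_{K'}(A\cup B)$.*

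*Proof.* Let $K|A$ denote $K$ with all coefficients outside the subsets of $A$ set to zero. Then
$$\frac{z_K(A)}{z_K(A\cap B)}=\Big\langle\exp\sum_{X\subset A,\ X\not\subset B}K_X\sigma_X\Big\rangle_{K|A\cap B},\qquad
\frac{z_{K'}(A\cup B)}{z_{K'}(B)}=\Big\langle\exp\sum_{X\subset A\cup B,\ X\not\subset B}K'_X\sigma_X\Big\rangle_{K'|B}.$$
Expand both exponentials in power series. By (7), every term of the second expansion is non-negative, and each term of the first is dominated by the corresponding term of the second. $\square$

### 2.3. Double covers.

A double cover $\widetilde G$ of $G$ has two copies of each vertex and is specified by signs $\epsilon_{ij}$. The edge $\{i,j\}$ lifts to two parallel edges if $\epsilon_{ij}=1$, and to two crossed edges otherwise. Couplings and fields are copied from $G$.

**Proposition 1.** *If $|f_i|\le f'_i$ for all $i$, then every double cover satisfies*
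$$\frac{Z_{\widetilde G}(f')}{Z_{\widetilde G}(f)}\ge\Big(\frac{Z_G(f')}{Z_G(f)}\Big)^2.$$

*Proof.* A configuration on $\widetilde G$ is a pair $s,s'$ of configurations on $G$. Let $D=\{i:s_i\ne s_i'\}$. The two lifts of an edge together contribute

- $2J_{ij}s_is_j$ if neither end is in $D$,
- $2\epsilon_{ij}J_{ij}s_is_j$ if both ends are in $D$,
- zero otherwise.

The field contributes $2f_is_i$ outside $D$ and zero on $D$. Hence
$$Z_{\widetilde G}(f)=2^{|V|}\sum_Da_\epsilon(D)\,b_f(D).$$
Here $a_\epsilon(D)$ is $z_K(D)$ for couplings $2\epsilon_{ij}J_{ij}$ and no field, while $b_f(D)$ is $z_K(V\setminus D)$ for couplings $2J_{ij}$ and field $2f$. For $\epsilon\equiv1$ the same expression equals $Z_G(f)^2$.

Lemma 2.2 gives
$$a_\epsilon(D)a_1(D')\le a_\epsilon(D\cap D')a_1(D\cup D'),\qquad b_f(D)b_{f'}(D')\le b_{f'}(D\cap D')b_f(D\cup D').$$
Multiply these inequalities and apply the four functions theorem to $a_\epsilon b_f$, $a_1b_{f'}$, $a_\epsilon b_{f'}$ and $a_1b_f$. The result is $Z_{\widetilde G}(f)Z_G(f')^2\le Z_{\widetilde G}(f')Z_G(f)^2$. $\square$

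We iterate Proposition 1 along a tower $G=G_0,G_1,G_2,\dots$ of double covers whose girth tends to infinity. This device, and the following argument of Linial for the existence of such a tower, are taken from [6].

Suppose that a graph has $p$ shortest cycles. A random double cover has no shorter cycles, and on average it has $p$ cycles of that length. The trivial cover has $2p$, so some cover has fewer than $p$. Repeating this step raises the girth.

**Proposition 2.** *If $f'\ge0$, then along such a tower $\limsup_r2^{-r}\ln Z_{G_r}(f')\le\ln Z_G^B(f')$.*

This is a variant of a theorem of Dembo and Montanari [7]. Appendix A contains a proof.

#### 2.3.1. Proof of Theorem 1.2.

Lifting a maximizer of $H_G$ and applying (1) to $G_r$, we get $Z_{G_r}(f)\ge Z^B_{G_r}(f)\ge Z_G^B(f)^{2^r}$. By Proposition 1,
$$\ln\frac{Z_G(f')}{Z_G(f)}\le2^{-r}\ln\frac{Z_{G_r}(f')}{Z_{G_r}(f)}\le2^{-r}\ln Z_{G_r}(f')-\ln Z^B_G(f).$$
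Let $r\to\infty$ and use Proposition 2. $\square$

## 3. The cubic lattice.

### 3.1. Slabs.

Let $\nu\in\mathbb Z^d$ be primitive. The *layer* $\ell$ is the set $\{i:\nu\cdot i=\ell\}$. For an integer $L\ge\|\nu\|_\infty$, the slab $\Sigma_L$ is the union of the layers $-L\le\ell<L$. For a finite set $Q\subset\Sigma_L$ put $M=|Q|/2L$.

The slab is periodic under the lattice $\Lambda=\nu^\perp\cap\mathbb Z^d$, so the thermodynamic limit
$$\tau_L(\nu)=\lim\Theta(Q)/M$$
exists along van Hove sequences. These are the sequences for which the proportion of sites of $Q$ within any fixed distance of $\Sigma_L\setminus Q$ tends to zero. Changing the lateral boundary conditions, for instance to periodic ones, changes $\Theta(Q)$ by $o(M)$.

We use two results of Messager, Miracle-Solé and Ruiz [14], see also [16]. First, the height and the width of the box may be sent to infinity in either order, so that
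$$\tau(\nu)=\lim_{L\to\infty}\tau_L(\nu).$$
Second, $\tau$ is convex on $\mathbb R^d$, hence continuous and subadditive.

By a *box* we mean $Q=\{i\in\Sigma_L:|i_k|\le n\text{ for }k\ne k_0\}$, where $\nu_{k_0}\ne0$. A lattice line in direction $k$ with $\nu_k\neq0$ has exactly one site with $0\le\nu\cdot i<|\nu_k|$. Consequently, as $n\to\infty$,
$$(|\nu_k|+o(1))M\ \text{ lines in direction }k\text{ cross the whole slab inside }Q.\tag{9}$$

### 3.2. The cost of an edge.

**Lemma 3.1.** *The function $\omega$ is submodular, and*
$$2\omega(x,y)\ge\omega(x,x)+\omega(y,y),\qquad\omega(|x|,|y|)\le\omega(x,y).$$
*The zeros of $\omega(x,x)$ are exactly $\pm\tilde m$ for some $\tilde m\in[0,1)$, and $\tilde m>0$ if and only if $(2d-1)\tanh J>1$.*

*Proof.* Submodularity follows from Lemma 2.1. Together with the symmetries of $\omega$ it gives both inequalities. In the increasing parametrization $x=\tanh(a+g_J(a))$, the proof of Lemma 2.1 yields
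$$\frac{\mathrm d}{\mathrm dx}\,\omega(x,x)=\frac{a-(2d-1)g_J(a)}{d}.$$
The last claim follows from the strict concavity of $g_J$ on $[0,\infty)$. $\square$

The profile $\phi=\tilde m\operatorname{sgn}$ and the bound $|\partial_x\psi_J|\le J$ show that
$$\tau_B(\nu)\le2J\|\nu\|_1.\tag{10}$$

### 3.3. Proof of Theorem 1.1.

Let $\nu$ be primitive. Take a sequence $(t_\ell)$ in $[-1,1]$ with $t_\ell=\tilde m\operatorname{sgn}\ell$ for $|\ell|\ge R$, where $R\ge\|\nu\|_\infty$ is an integer. We claim that
$$\tau(\nu)\le\mathcal F(t):=\sum_k\sum_\ell\omega(t_\ell,t_{\ell+\nu_k}).\tag{11}$$
Below, $C$ denotes constants which depend only on $J$, $\nu$ and $R$.

Work in $\mathbb Z^d/n\Lambda$ with $n\ge3$, and let $Q$ be the image of $\Sigma_L$. Each layer has $M=n^{d-1}$ sites. The frozen spins act as fields $f$ (boundary condition $\nu$) and $f'$ (boundary condition $+$), with $|f_i|\le f_i'$.

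Extend $m\in[-1,1]^Q$ by the frozen spins. Let $\mathcal E^\nu(m)$, respectively $\mathcal E^+(m)$, be the sum of $\omega(m_i,m_j)$ over the edges meeting $Q$. Since $\psi_J(x,\pm1)=\pm Jx$ and $S(\pm1)=0$, the two Bethe functionals equal a common constant minus these sums. Theorem 1.2 therefore gives
$$\Theta(Q)\le\min\mathcal E^\nu-\min\mathcal E^+.\tag{12}$$

Let $m$ minimize $\mathcal E^+$. By Lemma 3.1 we may assume $m\ge0$, and comparison with the constant $\tilde m$ gives
$$d\sum_{i\in Q}\omega(m_i,m_i)\le\mathcal E^+(m)\le CM.$$
So for large $L$ there is a window of layers $|\ell-\ell_0|\le2R$ inside $Q$ over which the sum of $\omega(m_i,m_i)$ is at most $CM/L$. We insert the wall there. For $i$ in layer $\ell$ set
$$m_i'=\begin{cases}m_i,&\ell>\ell_0+R,\\ t_{\ell-\ell_0},&|\ell-\ell_0|\le R,\\ -m_i,&\ell<\ell_0-R.\end{cases}$$
Edges which avoid the middle part keep their cost. All other edges lie in the window, and their old cost was non-negative.

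The only zero of $\omega(x,x)$ in $[0,1]$ is $\tilde m$. By compactness, for each $\delta>0$ there is $C_\delta$ such that
$$|\omega(\pm x,y)-\omega(\pm\tilde m,y)|\le\delta+C_\delta\,\omega(x,x)\qquad(0\le x\le1,\ |y|\le1).$$
Consequently
$$\mathcal E^\nu(m')-\mathcal E^+(m)\le M\big(\mathcal F(t)+C\delta+CC_\delta/L\big).$$
Insert this in (12), and let $n\to\infty$, then $L\to\infty$, then $\delta\to0$. This proves (11).

Given $\phi$ as in (2), apply (11) to $t_\ell=\phi(u+\ell)$ and integrate over $u\in[0,1)$. This proves the theorem for primitive $\nu$, and by homogeneity for rational $\nu$. For fixed $\phi$ the sum in (2) is continuous in $\nu$, and so is $\tau$. The general case follows. $\square$

### 3.4. Proof of Corollary 1.

Take $\nu=(1,\dots,1)$. The integration just performed, together with step functions $\phi$, shows that $\tau_B(\nu)=\inf\mathcal F$. Cutting off tails, we see that $\mathcal F(t)\ge\tau_B(\nu)$ for every sequence with limits $\pm\tilde m$ at $\pm\infty$.

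(a) Submodularity gives $\mathcal F(t\wedge t')+\mathcal F(t\vee t')\le\mathcal F(t)+\mathcal F(t')$. Taking $t'\equiv\pm\tilde m$, we may restrict the infimum to sequences with $|t_\ell|\le\tilde m$. Such a sequence satisfies $t_{\ell+p}\ge t_\ell$ for all $\ell$ once $p$ is large. Sorting $p$ consecutive translates pointwise produces $p$ non-decreasing sequences of total cost at most $p\mathcal F(t)$.

Hence there is a minimizing family of non-decreasing sequences, which we translate so that $t_{-1}\le0\le t_0$. By Fatou's lemma, a pointwise limit has cost at most $\tau_B(\nu)$. Its limits at $\pm\infty$ are $\pm\tilde m$ by Lemma 3.1, so it is a minimizer and $\partial\mathcal F/\partial t_\ell=0$. By symmetry, this is the stationarity equation at each site of layer $\ell$.

(b) The means of these points satisfy $t_{\ell+n/2}=-t_\ell$. The fraction in the statement therefore equals $2\sum\omega(t_\ell,t_{\ell+1})$, summed over any half period. Along a subsequence on which it is bounded, some $\ell$ has $\omega(t_\ell,t_\ell)=O(1/n)$. We may thus choose a half period which begins at $-\tilde m+o(1)$ and ends at $\tilde m+o(1)$. Extending it by the constants $\pm\tilde m$ shows that the fraction is at least $\tau_B(1,1)-o(1)$. Now apply Theorem 1.1. $\square$

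## 4. High dimensions.

### 4.1. The limiting functional.

Let $I=(-m_\beta,m_\beta)$ and $I_\delta=[-m_\beta+\delta,m_\beta-\delta]$. Note that $W$ is even and $W'<0$ on $(0,m_\beta)$. Write $\bar\rho$ for the mean of $\rho$.

We rewrite (4) in terms of level sets, an idea familiar from rearrangement arguments [2]. Given a profile $\phi$, let $\lambda$ be the restriction to $I$ of the image of Lebesgue measure under $\phi$. Every finite measure on $I$ arises in this way. From the identity
$$(y-x)^2=2\iint_{a<b}\mathbf 1(x\le a,\ y>b)\,da\,db\qquad(x\le y)\tag{13}$$
we obtain, for $z\ge0$,
$$D_\phi(z):=\int\big(\phi(t+z)-\phi(t)\big)^2dt=2\iint_{a<b,\ a,b\in I}\big(z-\lambda(a,b]\big)^+da\,db.$$
Thus
$$\kappa_\beta(\rho)=\inf_\lambda\Big\{\int W\,d\lambda+\frac\beta2\iint_{a<b,\ a,b\in I}\int\big(z-\lambda(a,b]\big)^+\rho(dz)\,da\,db\Big\}.\tag{14}$$
The pairs $(a,b)\notin I_\delta^2$ contribute at most $2\beta\delta\bar\rho$ to (14). Also, $\kappa_\beta$ is homogeneous of degree one under dilations of $\rho$.

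**Lemma 4.1.**

*(a) $D_\phi(0)=0$, and $D_\phi$ is Lipschitz with constant $4m_\beta^2$.*

*(b) $c_\beta\bar\rho\le\kappa_\beta(\rho)\le\beta m_\beta^2\bar\rho$ for some $c_\beta>0$.*

*(c) Let $\bar\rho\le1$ and let $\beta$ range over a compact subset of $(1,\infty)$. For each $\varepsilon>0$ there is $R$, independent of $\rho$ and $\beta$, such that (4) is attained within $\varepsilon$ by a profile equal to $\pm m_\beta$ outside an interval of length $R$. Moreover, $\kappa_\beta(\rho)$ is continuous in $\beta$, uniformly over such $\rho$.*

*Proof.* Claim (a) is read off the formula for $D_\phi$. The choice $\lambda=0$ gives the upper bound in (b).

For the lower bound take $\bar\rho=1$. If $\lambda[-m_\beta/2,m_\beta/2]\ge1/2$, the first term in (14) is at least $W(m_\beta/2)/2$. Otherwise, by Jensen's inequality, the second term is at least $\beta m_\beta^2/8$.

For (c), take $\lambda$ within $\delta$ of the infimum and restrict it to $I_\delta$. This adds at most $2\beta\delta$ to the value, and the remaining mass is at most $(\beta+\delta)/W(m_\beta-\delta)$. Continuity in $\beta$ follows by multiplying the resulting profiles by $m_{\beta'}/m_\beta$. $\square$

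**Remark 1.** The choice $\lambda=\delta_0$ gives $\kappa_\beta(\delta_1)\le\beta m_\beta^2+S(m_\beta)-\ln2<\beta m_\beta^2$. As $\beta\downarrow1$ we have $W(0)=O(m_\beta^4)$, so a linear profile of length $1/m_\beta$ gives $\kappa_\beta(\delta_1)=O(m_\beta^3)$.

### 4.2. Directions with repeated coordinates.

When the dimension and the coupling vary, we write $\tau_{d,J}$. For $\xi\in\mathbb R^q$, let $\xi^N\in\mathbb R^{qN}$ be the vector in which each coordinate of $\xi$ is repeated $N$ times.

**Proposition 3.** *Fix $\beta>1$, $q\ge2$ and a rational vector $\xi\in[0,\infty)^q$. Then*
$$\liminf_{N\to\infty}\tau_{qN,\,\beta/(2qN)}(\xi^N)\ge\kappa_\beta(\rho_\xi).$$

We compare $\mathbb Z^{qN}$ with the graph $B_N$ on $\mathbb Z^q\times\mathbb Z_N$ in which $(i,p)$ and $(j,p')$ are joined whenever $i$ and $j$ are neighbors. For $Q\subset\mathbb Z^q$, let $\Theta_N(Q)$ be the analogue of $\Theta$ for $Q\times\mathbb Z_N\subset B_N$, with coupling $\beta/(2qN)$ and boundary spins $\operatorname{sgn}(\xi\cdot i)$.

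**Proposition 4.** *Let $\xi\in\mathbb Z^q$ be primitive and non-negative, and let $\varepsilon>0$. There is $N_0$ such that for all $N\ge N_0$ and all $L\ge\|\xi\|_\infty$, the boxes $Q\subset\Sigma_L\subset\mathbb Z^q$ satisfy*
$$\liminf_{n\to\infty}\frac{\Theta_N(Q)}{NM}\ge\kappa_\beta(\rho_\xi)-\varepsilon.$$

This is a contour estimate in the fixed dimension $q$, proved in Appendix B.

*Proof of Proposition 3.* The case $\xi=0$ is trivial, so by homogeneity let $\xi$ be primitive. Index the unit vectors of $\mathbb Z^{qN}$ by pairs $(k,p)$ with $1\le k\le q$ and $p\in\mathbb Z_N$. The homomorphism $\mathbf e_{k,p}\mapsto(\mathbf e_k,p)$ is a covering map from $\mathbb Z^{qN}$ onto $B_N$. Its kernel $\Lambda_0$ is orthogonal to $\xi^N$.

The subgroup $2^r\Lambda_0$ is reached from $\Lambda_0$ by steps of index two. Hence $\mathbb Z^{qN}/2^r\Lambda_0$ is obtained from $B_N$ by successive double covers. Let $Q_r$ be the preimage of $Q\times\mathbb Z_N$ in this quotient. The boundary fields lift, so Proposition 1 gives
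$$\frac{\Theta(Q_r)}{|Q_r|}\ge\frac{\Theta_N(Q)}{N|Q|}.$$

Cut $Q_r$ open along a fundamental parallelepiped of $2^r\Lambda_0$. As $r,n\to\infty$, this gives a van Hove sequence in the slab of $\mathbb Z^{qN}$ with the same $L$, and the cut affects a vanishing proportion of the edges. The left side therefore tends to $\tau_L(\xi^N)/2L$. Apply Proposition 4 and let $L\to\infty$. $\square$

### 4.3. Large coordinates.

A few coordinates may carry much of $\|\nu\|_1$. They are handled by the argument of Lebowitz and Pfister [13].

**Lemma 4.2.**

*(a) If $0<J_0\le J$, then $\tau_{d,J}(\nu)\ge\tau_{d,J_0}(\nu)+2(J-J_0)\,m_d^*(J_0)^2\|\nu\|_1$.*

*(b) If $\nu=(\nu',\nu'')\in\mathbb R^{d'}\times\mathbb R^{d-d'}$ with $d'\ge2$, then $\tau_{d,J}(\nu)\ge\tau_{d',J}(\nu')+2J\,m_{d'}^*(J)^2\|\nu''\|_1$.*

*Proof.* By continuity and homogeneity we may assume that $\nu$ is primitive, and in (b) that $\nu'$ is primitive too. The directions of such vectors are dense. Take a box $Q$ and give the edges in direction $k$ their own coupling $J_k$.

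Suppose that $\langle\sigma_i\rangle^+\ge\underline m\ge0$ for all $i$, and put $r_i=\langle\sigma_i\rangle^\nu/\langle\sigma_i\rangle^+$. By (8), or by (7) when one spin is frozen,
$$\langle\sigma_i\sigma_j\rangle^+-\langle\sigma_i\sigma_j\rangle^\nu\ge\underline m^2\,|r_i-r_j|.$$
The sum of the left side over the edges in direction $k$ meeting $Q$ is $\partial\Theta/\partial J_k$. Along each line in (9), $r_i$ passes between $-1$ and $1$. Thus
$$\partial\Theta/\partial J_k\ge2\underline m^2\big(|\nu_k|-o(1)\big)M.$$

For (a), raise all couplings from $J_0$ to $J$. By (7) we can take $\underline m=m_d^*(J_0)$.

For (b), raise the last $d-d'$ couplings from $0$ to $J$, with $\underline m=m_{d'}^*(J)$. At the start, $Q$ splits into independent sections. After translation these are subsets of the slab for $\nu'$, and they satisfy the van Hove condition uniformly. So the initial value of $\Theta/M$ tends to $\tau_L(\nu')$. $\square$

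### 4.4. Proof of Theorem 1.3.

If $\beta=\infty$, use Lemma 4.2(a) with $J_0=\beta_0/2d$, where $\beta_0>1$ is fixed. Together with (3), (10) and Theorem 1.1 it gives
$$(m_{\beta_0}^2-o(1))\,2J\|\nu\|_1\le\tau(\nu)\le\tau_B(\nu)\le2J\|\nu\|_1.$$
It remains to let $\beta_0\to\infty$.

Now let $\beta<\infty$. By symmetry and homogeneity assume that $0\le\nu_1\le\dots\le\nu_d$ and $\|\nu\|_1=d$. In view of Theorem 1.1 and Lemma 4.1(b), it suffices to prove that, uniformly in $\nu$,
$$\tau_B(\nu)\le\kappa_\beta(\rho_\nu)+o(1)\qquad\text{and}\qquad\tau(\nu)\ge\kappa_\beta(\rho_\nu)-o(1).$$

#### 4.4.1. The upper bound.

By (5), uniformly on $[-1,1]^2$,
$$d\cdot\omega(x,y)\to\frac{W(x)+W(y)}2+\frac\beta4(x-y)^2.$$
In particular $\tilde m\to m_\beta$. Take $\phi$ from Lemma 4.1(c) for $\rho_\nu$, and insert $(\tilde m/m_\beta)\phi$ in (2). The $k$-th integrand vanishes outside an interval of length $R+\nu_k$. Therefore
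$$\tau_B(\nu)\le\kappa_\beta(\rho_\nu)+\varepsilon+(R+1)\,o(1),$$
where $\varepsilon>0$ is arbitrary.

#### 4.4.2. The lower bound.

Fix $\beta'\in(1,\beta)$ and a positive integer $A$ with $\beta(1-2/A)>\beta'$, and put $q=A^2$. Let $d'=qN$ be the largest multiple of $q$ not exceeding $d(1-1/A)$. For large $d$ we have $J\ge J':=\beta'/2d'$.

Write $\nu=(\nu',\nu'')$, where $\nu'$ consists of the first $d'$ coordinates. These are at most $A$, because $\nu''$ has at least $d/A$ coordinates. Divide $\nu'$ into $q$ consecutive groups of $N$ coordinates. Let $\xi_k$ be the least coordinate in the $k$-th group, rounded down to a multiple of $1/A$. Then $\xi$ ranges over a finite set depending only on $A$, the mean of $\rho_\xi$ is at most $1$, and
$$\|\nu'-\xi^N\|_1\le NA+d'/A=2d'/A.$$

By subadditivity, Theorem 1.1 and (10), the function $\tau_{d',J'}$ is $2J'$-Lipschitz for $\|\cdot\|_1$. So Lemma 4.2, Proposition 3 and (3) give
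$$\tau_{d,J}(\nu)\ge\kappa_{\beta'}(\rho_\xi)-\frac{2\beta}A+\beta m_{\beta'}^2\frac{\|\nu''\|_1}d-o(1).$$
On the other hand, using the same profile for $\rho_\nu$ as for $\rho_\xi$, Lemma 4.1(a) gives
$$\kappa_\beta(\rho_\nu)\le\kappa_\beta(\rho_\xi)+\frac{2\beta}A+\beta m_\beta^2\frac{\|\nu''\|_1}d.$$
Subtract, and let $d\to\infty$, then $A\to\infty$, then $\beta'\uparrow\beta$. The last limit is uniform in $\xi$ by Lemma 4.1(c). $\square$

## Appendix A. Proof of Proposition 2.

For $t>0$ let $\Phi(u)$ be the right side of (6) on $G$, with field $f_i'+t$. The iterates $u^p=\Phi^p(0)$ increase to a fixed point $u^*$ with positive coordinates.

Every fixed point $u$ satisfies $u\le u^*$. Otherwise, let $\alpha>1$ be the least number with $u\le\alpha u^*$. Monotonicity, concavity and $t>0$ give $u\le\Phi(\alpha u^*)<\alpha u^*$ in every coordinate, a contradiction.

By Lemma 2.1, every maximizer of $H_G(\cdot,f'+t)$ therefore has means at most
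$$\hat m_i(t)=\tanh\Big(f_i'+t+\sum_{j\sim i}u^*_{j\to i}\Big).$$
Hence the convex function $t\mapsto\ln Z^B_G(f'+t)$ has derivative at most $\sum_i\hat m_i(t)$ almost everywhere.

Fix $p$. For large $r$, the ball of radius $p$ around any lift of $i$ in $G_r$ is a tree. Delete all edges outside this ball. By (7), the original mean spin at the center is at least its value on the tree, which is $\tanh(f_i'+t+\sum_ju^p_{j\to i})$. Integrating over $t\in(0,T)$ and then letting $p\to\infty$, we obtain
$$\liminf_r\,2^{-r}\ln\frac{Z_{G_r}(f'+T)}{Z_{G_r}(f')}\ge\int_0^T\sum_i\hat m_i(t)\,dt\ge\ln\frac{Z_G^B(f'+T)}{Z_G^B(f')}.$$
Finally, comparison with $m\equiv1$ shows that
$$2^{-r}\ln Z_{G_r}(f'+T)\le\sum_EJ_{ij}+\sum_V\ln\big(2\cosh(f_i'+T)\big)\le\ln Z_G^B(f'+T)+|V|e^{-2T}.$$
Combine the two estimates and let $T\to\infty$. $\square$

## Appendix B. Proof of Proposition 4.

The proof is a Peierls argument for block spins, in the spirit of those used for Kac potentials [3].

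Let $m_i$ be the average spin in the block $\{i\}\times\mathbb Z_N$. Let $E_Q$ be the set of edges of $\mathbb Z^q$ meeting $Q$, and let $\nabla m$ denote the difference of $m$ across an edge. Up to a common factor, the two partition functions are the sums of $e^{-N\mathcal E(m)}$ over block averages with the respective boundary values, where
$$\mathcal E(m)=\sum_{i\in Q}W_N(m_i)+\frac\beta{4q}\sum_{E_Q}(\nabla m)^2.$$
The function $W_N$ is obtained from $W$ by replacing $S(x)$ with $N^{-1}\ln\binom N{N(1+x)/2}$. It is even, and $W_N-W\to0$ uniformly.

Fix a small $\delta>0$. Choose $\mu\in(m_\beta-\delta,m_\beta)$ and then a small $\gamma>0$ such that
$$W(\mu)\le\delta\,W(m_\beta-\delta),\qquad W(\mu)-W(\mu+\gamma)>\beta\gamma^2/2.\tag{15}$$
Choose $\gamma_N\to\gamma$ so that $\mu+\gamma_N$ is a possible block average. Constants below do not depend on $N$, $L$ or $n$.

### B.1. The wall of a configuration.

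Let $m$ have boundary values $\eta_i=\operatorname{sgn}(\xi\cdot i)$. Call an edge *good* if $m\ge\mu$ at both ends or $m\le-\mu$ at both ends, and *bad* otherwise. Two edges are *adjacent* if they are sides of a common unit square. Let $\Gamma$ be the union of those clusters of bad edges which contain an edge outside $E_Q$, and put $\Gamma_Q=\Gamma\cap E_Q$.

In any unit square, either all bad sides belong to $\Gamma$ or none does. So the edges of $\Gamma$ across which $\operatorname{sgn}m$ changes include an even number of sides of every square. Hence there is a function $s:\mathbb Z^q\to\{\pm1\}$ which changes sign exactly across these edges. The complement of $Q$ is connected, so we may normalize $s=\eta$ there.

The product $s\operatorname{sgn}m$ changes only across bad edges outside $\Gamma$. It is therefore constant on every square with a side in $\Gamma$, hence on every cluster of $\Gamma$. Each such cluster reaches outside $Q$. It follows that
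$$s_i=\operatorname{sgn}m_i\quad\text{at all endpoints of edges of }\Gamma.\tag{16}$$

Let $D\subset Q$ be the set of these endpoints at which $|m_i|<\mu$. Since $q\ge2$, all $2q$ edges at a site of $D$ belong to $\Gamma_Q$.

### B.2. Removing the wall.

Define
$$(m_i',v_i)=\begin{cases}(\mu+\gamma_N,\ m_i),&i\in D,\\(s_im_i,\ s_i\mu),&i\notin D.\end{cases}$$
Then $m'$ has boundary values $+1$. On an edge outside $\Gamma$ we have $|\nabla m'|=|\nabla m|$ and $\nabla v=0$.

Consider an edge of $\Gamma$, and put $y=(|m|-\mu)^+$. By (16), at both of its ends $v$ is the truncation of $m$ to $[-\mu,\mu]$, and $m'=\mu+y+\gamma_N\mathbf 1_D$. Since $|\nabla m|\ge|\nabla v|+|\nabla y|$ and $y$ vanishes on $D$,
$$(\nabla m)^2-(\nabla m')^2\ge(\nabla v)^2-\gamma_N^2\,\mathbf 1(\text{the edge meets }D).$$
Summing and using (15), we find $c_1>0$ such that for large $N$
$$\mathcal E(m)-\mathcal E(m')\ge\mathcal G+c_1|D|,\qquad\mathcal G:=\sum_{i\in D}\big(W(v_i)-W(\mu)\big)+\frac\beta{4q}\sum_{E_Q}(\nabla v)^2.$$
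All terms of $\mathcal G$ are non-negative. Every edge of $\Gamma_Q$ either meets $D$ or has $|\nabla v|=2\mu$. So for some $c_2>0$
$$\mathcal E(m)-\mathcal E(m')\ge(1-\delta)\mathcal G+c_2|\Gamma_Q|.\tag{17}$$

### B.3. The energy of the wall.

Let $\lambda$ be the sum of point masses $1/M$ placed at the values $v_i$, over all $i\in D$ with $v_i\in I_\delta$. By (15), the first sum in $\mathcal G$ is at least $(1-\delta)M\int W\,d\lambda$.

Take $a<b$ in $I_\delta$. Along each line in (9), $v$ passes from $-\mu$ to $\mu$. So the line contains either a site with $v_i\in(a,b]$ or an edge of $E_Q$ with $v_i\le a$ and $v_j>b$. The number of such edges in direction $k$ is thus at least $M(\xi_k-\lambda(a,b])^+-o(M)$.

Apply (13) and compare with (14), recalling the bound for the pairs outside $I_\delta^2$. Uniformly in $m$, we get
$$\mathcal G\ge M\big((1-\delta)\kappa_\beta(\rho_\xi)-2\beta\delta\bar\rho_\xi-o(1)\big)\qquad(n\to\infty).\tag{18}$$

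### B.4. Counting walls.

The configuration $m$ can be recovered from $m'$, the set $\Gamma_Q$ and the values of $m$ at the endpoints of $\Gamma_Q$, because the last two determine $s$ and $D$.

Every component of $\Gamma_Q$ contains an edge of $E_Q$ adjacent to an edge across which $\eta$ changes. Such edges meet a bounded number of layers, so for large $n$ there are $O(M)$ of them. Exploring $\Gamma_Q$ outwards from them takes $O(M+|\Gamma_Q|)$ membership tests. Hence there are at most $C^{M+p}$ possible sets $\Gamma_Q$ with $p$ edges.

Let $\mathcal G_0$ be the right side of (18). By (17),
$$e^{-\Theta_N(Q)}\le e^{-N(1-\delta)\mathcal G_0}\sum_{p\ge0}C^{M+p}(N+1)^{2p}e^{-c_2Np}\le2C^Me^{-N(1-\delta)\mathcal G_0}$$
for all $N$ above a threshold independent of $L$ and $n$. Therefore
$$\liminf_{n\to\infty}\frac{\Theta_N(Q)}{NM}\ge(1-\delta)^2\kappa_\beta(\rho_\xi)-2\beta\delta\bar\rho_\xi-\frac{\ln C}N.$$
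Choosing first $\delta$ small and then $N$ large completes the proof. $\square$
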